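# Graph Convolutional Networks with Jumping Connections and Layer-wise Sparsification: A Short Generalization Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang (2025) state that stochastic gradient descent (SGD) on a sparsified two-hidden-layer graph convolutional network with a jumping connection learns targets $\mathcal F+\alpha\mathcal G(\mathcal F)$ to error $10\,\mathrm{OPT}+\widetilde\Theta(\alpha^4\mathcal C_s(\mathcal G)^4)$. We give a short, self-contained analysis that compares the network with one fixed linear model. The printed statement is false because its network has no biases, so we first pad the input of each layer. We then obtain the stated bound under the parameter conditions used in the original proof. The numbers of labels and iterations improve from order $\epsilon^{-2}$ to $\epsilon^{-1}$, and the pruning condition is weaker. Those parameter conditions force $\alpha\mathcal C_s(\mathcal G)$ to be at least inverse polylogarithmic in the width. For smaller $\alpha$, we prove the exponent 4 when the second-layer weights are clipped, and only the exponent 3 for plain SGD.

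## 1 Introduction

A graph convolutional network (GCN) computes the representation of a node by aggregating those of its neighbors (Kipf and Welling, 2017). Large GCNs often use jumping connections, which send early representations directly to the output (Xu et al., 2018). They are also often trained on sparsified graphs, which makes aggregation cheaper.

Sun, Li and Wang (2025), cited below as [SLW], study these two devices together. Their main result, Theorem 3.2, says that SGD competes with every target made of a base function $\mathcal F$ and a small composite term $\alpha\mathcal G(\mathcal F)$. The number of labels depends on the complexity of $\mathcal F$ and not on that of the composition. Their proof uses a seven-part coupling lemma, two existence lemmas, three optimization claims and two concentration arguments. It also imports technical lemmas from three earlier papers.

This paper gives a shorter route. Our results are the following.

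(1) The network and its derivative are both close to one linear model, whose second-layer features are evaluated at the *true* base function. Optimization then reduces to one inequality for least squares, and generalization to the concentration of two covariance matrices.

(2) The argument needs only order $\epsilon^{-1}$ labels and iterations. Its pruning condition does not involve $\epsilon$.

(3) We identify two errors in [SLW]. The theorem fails without biases, and the estimate used for the slope of the second layer is false. We pad the inputs and replace that estimate.

**Scope.** Since the printed theorem is false, we prove it for the padded network, with the data assumptions made explicit. For plain SGD we recover the $\alpha^4$ bound under the parameter conditions of the original proof (Corollary 3.3). We do not prove it for plain SGD when $\alpha\mathcal C_s(\mathcal G)$ is polynomially small in the width. The original statement includes that range, although its proof does not cover it. There we obtain $\alpha^3$, or $\alpha^4$ with clipping.

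### 1.1 Related works

**Generalization of networks with jumping connections.** The closest works are [SLW] and the ResNet analysis of Allen-Zhu and Li (2019), on which it builds. From the latter we take the concept class, the distance to a comparator as a potential, and the use of the jumping connection to control the first-layer error. Daniely (2026) studies hierarchical learning with layer-by-layer training. We know of no other proof of the theorem of [SLW].

**Theory of GCNs and sparsification.** The effective adjacency matrix is due to Li et al. (2022). Krishnagopal (2026) proves finite-time stability of training under spectral sparsification. Chen et al. (2026) bound the risk of least squares over linear graph convolutions with a nonlinear readout. Like them, we handle dependence by graph coloring, following Janson (2004).

**Tools.** Counting activation changes and tracking individual neurons are standard (Du et al., 2019). Our padding and Hermite expansion follow Allen-Zhu, Li and Liang (2019); see also Arora et al. (2019). The Fourier representation follows Barron (1993) and Ji et al. (2020). The least-squares inequality is that of Hassibi, Sayed and Kailath (1993). The matrix bound combines Tropp (2012) with a device of Hsu, Kakade and Zhang (2011).

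## 2 Training GCNs with Graph Sparsification: The Setting

### 2.1 GCN Learning Setup

The graph has node set $\mathcal V$ of size $N$, adjacency matrix $\tilde A$ and degree matrix $D$. All degrees lie between $1$ and $\Delta$. The matrix $A=D^{-1/2}(\tilde A+I)D^{-1/2}$ has its nonzero entries in $[1/\Delta,1]$, and $\|A\|\le2$. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the largest absolute column sum. The feature matrix $X\in\mathbb R^{d\times N}$ has unit columns. Labels $y_n\in\mathbb R^k$ are observed for $n\in\Omega\subset\mathcal V$.

Let $\sigma$ be the ReLU. The two layers have $m$ neurons each and compute
$$f(x)=C\sigma\big((W^{(0)}+\mathbf W)\bar x\big),\qquad g(z)=C\sigma\big((V^{(0)}+\mathbf V)\bar z\big).$$
Given adjacency matrices $A^1,A^2$ for the two layers, with columns $a^1_n,a^2_n$, the output is
$$\operatorname{out}_n=f(Xa_n^1)+g(z_n),\qquad z_n=\sum_iA^2_{in}f(Xa_i^1).$$
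With $\bar x=x$ and $\bar z=z$, this is the network of [SLW]. We use the padded inputs
$$\bar x=\Big(x,\ \sqrt{(R_1^2-\|x\|^2)_+},\ R_1\Big),\qquad \bar z=(z,1),\tag{1}$$
where $R_1=\|A^*\|_1$ and $A^*$ is defined in Section 3.2. Section 4.1 shows that some repair is necessary. The approximation lemma of [SLW], Lemma A.6(a), is itself written for inputs of fixed norm with a bias, which is what $\bar x$ provides.

### 2.2 Training with SGD and graph sparsification

The entries of $C$, $W^{(0)}$ and $V^{(0)}$ are independent centered Gaussians with variances $1/m$, $\sigma_w^2$ and $\sigma_v^2/m$. Only $\theta=(\mathbf W,\mathbf V)$ is trained.

**Algorithm 1.** Start from $\theta_0=0$. For $t=0,\dots,T-1$:

1. Independently draw sparsified matrices $A^{1t},A^{2t}$ and a uniform node $n_t\in\Omega$.
2. Take a gradient step on $\frac12\|y_{n_t}-\operatorname{out}_{n_t}(X,A^{1t},A^{2t};\theta_t)\|^2$, with step sizes $\eta_w$ for $\mathbf W$ and $\eta_v$ for $\mathbf V$. We use $\sigma'(0)=1$.

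## 3 Main Algorithm and Theoretical Results

### 3.1 Informal Key Theoretical Findings

1. **The moving input of the second layer can be frozen.** The second layer has a small slope. Replacing its input by the true base signal therefore costs only a small multiple of the first-layer error.

2. **The jumping connection absorbs this cost.** The first-layer error exceeds the output error by at most the size of the second layer.

3. **Pruning errors are rare.** At the pruning rates of [SLW], most iterations see exactly $A^*$ around the sampled node. A crude bound suffices for the others.

### 3.2 Graph Topology Sparsification Strategy

The nodes form $L$ groups, and group $i$ has $N_i$ nodes of degree $\Theta(d_i)$. The *effective adjacency matrix* $A^*$ keeps the largest entries in each block of $A$ and sets the others to zero. We use only that $A^*$ is obtained from $A$ by zeroing entries and that $\|A^*\|_1$ is of constant order.

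In layer $s\in\{1,2\}$ and block $(i,j)$, an entry kept by $A^*$ is retained with probability $1-p^s_{ij}$. Any other entry is retained with probability $p^s_{ij}$. These choices are independent. We assume
$$p^1_{ij},\ p^2_{ij}\le\frac{\sqrt{d_id_j}}{N_iN_j}.\tag{2}$$

### 3.3 Concept Class and Data

Let $F:\mathbb R^d\to\mathbb R^k$ and $G:\mathbb R^k\to\mathbb R^k$. Each coordinate of $F$ is a sum of $p_{\mathcal F}$ terms $a\,\varphi(\langle w,\cdot\rangle)$, where $|a|\le1$, $\|w\|=1/\sqrt2$ and $\varphi(s)=\sum_i\varphi_is^i$. Each coordinate of $G$ is a sum of $p_{\mathcal G}$ such terms. The target at node $n$ is
$$\mathcal H_n=F(x_n)+\alpha G(Z_n),\qquad x_n=Xa_n^*,\qquad Z_n=\sum_iA^*_{in}F(x_i).$$
Let $\mathcal B_{\mathcal F}$ bound $\|F(x_n)\|$. Then $\|x_n\|\le R_1$ and $\|Z_n\|\le R_2:=\mathcal B_{\mathcal F}R_1$.

For a large constant $C^*$, put
$$\mathcal C_s(\varphi,R)=C^*\sum_i(i+1)^{1.75}R^i|\varphi_i|.$$
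As in the appendix of [SLW], $\mathcal C_s(\mathcal F)$ and $\mathcal C_s(\mathcal G)$ are the largest values of this quantity over the activations of $F$ at radius $R_1$ and of $G$ at radius $R_2$. We take both to be at least 1. The model complexity $\mathcal C_m$ of [SLW] is at least $\sum_i(C^*R)^i|\varphi_i|$, so $\mathcal C_s=O(\mathcal C_m)$.

Write $\mathbb E_{\mathcal D}$ for the expectation over fresh data $(X,y)\sim\mathcal D$ and a uniform node $n\in\mathcal V$. For a fixed target, in particular the best one, let
$$\mathrm{OPT}=\tfrac12\,\mathbb E_{\mathcal D}\|y_n-\mathcal H_n\|^2.$$

The *sample* at $n$ consists of $x_n$, $y_n$ and the collection of pairs $(A^*_{in},x_i)$ with $A^*_{in}\neq0$. In [SLW] the samples are identically distributed, and the sample complexity proof treats them as bounded and locally dependent. We state these assumptions precisely.

- **(D1)** $\|y_n\|=O(1)$.
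- **(D2)** The sample at a uniform node of $\Omega$ has the same law as the sample at a uniform node of $\mathcal V$.
- **(D3)** Samples at labeled nodes with pairwise disjoint two-hop neighborhoods are mutually independent.

As in the original statement, $k,p_{\mathcal F},p_{\mathcal G},L,\mathcal B_{\mathcal F}$ and $\|A^*\|_1$ are of constant order, and our constants may depend on them. No constant depends on $d$. We write $\ell=\log m$, and $\widetilde O$ hides powers of $\ell$. "With high probability" means with probability $1-O(m^{-c})$ for an absolute $c>0$.

### 3.4 The prediction error on unknown labels

Let $I_t(n)=1$ if $A^{1t}$ or $A^{2t}$ differs from $A^*$ in the column of $n$ or of a neighbor of $n$. Otherwise let $I_t(n)=0$. Put $b_t=(1+\|A^{1t}\|_1)(1+\|A^{2t}\|_1)$.

**Lemma 3.1.** *Under (2), $\mathbb Eb_t^2=O(1)$. With high probability,*
$$\frac1T\sum_{t<T}b_t^2\Big(I_t(n_t)+\frac1N\sum_nI_t(n)\Big)=O\Big(\frac{\Delta^4}{|\Omega|}+\frac{\log^5(mT)}T\Big).$$

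Below, $K$ is a sufficiently large constant and $\kappa=\ell^{20}$. We have not optimized this power.

**Theorem 3.2.** *Assume (2) and (D1)–(D3). Let*
$$\tau_w\ge K\mathcal C_s(\mathcal F),\qquad\tau_v\ge K\alpha\,\mathcal C_s(\mathcal G),\qquad\kappa\tau_v^4\le\epsilon_0<1,\qquad\epsilon=10\,\mathrm{OPT}+\epsilon_0.$$
*Let $m^{-0.49}\le\sigma_w\le m^{-0.01}$ and $1\le\sigma_v\le m^{1/5}$. Use the step sizes $\eta_w=20\tau_w^2/(\epsilon T)$ and $\eta_v=20\tau_v^2/(\epsilon T)$. Suppose that one of the following holds.*

*(a) Algorithm 1 is run unchanged, $\sigma_v\ge\tau_v^{-1/2}$ and $\epsilon\ge\kappa\tau_v^3$.*

*(b) After each step, every row of $\mathbf V$ is projected onto the ball of radius $\ell\tau_v/\sqrt m$.*

*There is $M_0=\operatorname{poly}(\tau_w,1/\tau_v)$ such that, whenever*
$$m\ge M_0,\qquad T\ge T_0=\frac{\kappa\tau_w^2}\epsilon,\qquad|\Omega|\ge N_0=\frac{\kappa\Delta^4\tau_w^2\log N}\epsilon,$$
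*we have with high probability*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E_{\mathcal D}\big\|y_n-\operatorname{out}_n(X,A^{1t},A^{2t};\theta_t)\big\|^2\le\epsilon.\tag{3}$$

Table 3 of [SLW] takes $\tau_w=\widetilde\Theta(\mathcal C_s(\mathcal F))$, $\tau_v=\widetilde\Theta(\alpha\mathcal C_s(\mathcal G))$, $\sigma_w$ as above and $\sigma_v=\operatorname{polylog}(m)$. The proof of their Claim C.5 also assumes $\sigma_v\ge\tau_v^{-2}$.

**Corollary 3.3 (the bound of [SLW]).** *Assume these parameter conditions, (D1)–(D3), the pruning condition of [SLW], and $\alpha\le\widetilde\Theta(1/\mathcal C_s(\mathcal G))$. Then Algorithm 1, unchanged and with the step sizes above, satisfies (3) with high probability, where*
$$\epsilon_0=\widetilde\Theta\big(\alpha^4\mathcal C_s(\mathcal G)^4\big),\qquad M_0=\operatorname{poly}\big(\mathcal C_m(\mathcal F),1/\alpha\big),$$
$$T_0=\widetilde\Theta\big(\mathcal C_s(\mathcal F)^2/\epsilon\big),\qquad N_0=\widetilde\Theta\big(\Delta^4\mathcal C_s(\mathcal F)^2\log N/\epsilon\big).$$
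*With the clipping in (b), the same holds without the condition $\sigma_v\ge\tau_v^{-2}$, and hence for arbitrarily small $\alpha$.*

*Proof.* Take the range of $\alpha$ to be $\tau_v\le1/\kappa$. For plain SGD, let $\epsilon_0=\kappa\tau_v^3$. This lies between $\kappa\tau_v^4$ and $\kappa\sqrt{\sigma_v}\,\tau_v^4$, so it is $\widetilde\Theta(\tau_v^4)$, and case (a) applies. With clipping, let $\epsilon_0=\kappa\tau_v^4$ and use case (b).

The pruning bounds of [SLW] are the right side of (2) multiplied by $\epsilon_0/\tau_w$ and by $\epsilon_0/(\tau_w\tau_v)$. Both factors are at most 1, so (2) holds. ∎

By (D1), $\epsilon=O(1)$, so these thresholds are no larger than the original ones, up to logarithms. At the original horizon $T=\widetilde\Theta(\tau_w^2/\epsilon^2)$, our step sizes are also those of [SLW].

### 3.5 Proof Overview

We construct weights $\theta^*$ that represent the target and put $u=\theta^*-\theta$. Let $J_n$ be the Jacobian of $\operatorname{out}_n$ in $\theta$. There are linear maps $P_n,Q_n$, fixed throughout training, such that
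$$\mathcal H_n-\operatorname{out}_n\approx P_nu\approx J_nu.$$
The main error in both approximations is $O(\lambda\|Q_nu\|)$. Here $\lambda$ bounds the slope of the second layer, and $Q_nu$ is the linearized first-layer error aggregated over the neighbors of $n$.

Because of the jumping connection, the root mean square of $Q_nu$ is at most twice that of $P_nu$, plus $O(\tau_v)$. So the error is absorbed, except for a term of size $\lambda\tau_v$.

Since $P_n$ and $Q_n$ are fixed linear maps, matrix concentration identifies their training averages with population averages. Telescoping $\|u_t\|^2$ then bounds the test error directly. Up to logarithms, $\lambda=\sqrt{\tau_v}$ in case (a) and $\lambda=\tau_v$ in case (b), which gives the two exponents.

## 4 Two Counterexamples

### 4.1 The theorem fails without biases

Take a large union of disjoint edges, with $A^*=A$ and zero pruning probabilities. Let the features be independent uniform signs, with $d=k=1$. Let $F\equiv G\equiv1$ and $y_n=1+\alpha$, so that $\mathrm{OPT}=0$.

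With probability $1/2$, the two features on an edge cancel. The bias-free network then outputs $0$ at both endpoints, whatever its weights. Its error is therefore at least $1/2$, while the claimed bound tends to $0$ with $\alpha$.

### 4.2 A norm bound does not control the slope

Lemma C.1(6) of [SLW] asserts that $\|CD_{\mathbf V}V^{(0)}\|\le\tau_v(\tau_v/\sigma_v)^{1/3}$ whenever $\|\mathbf V\|\le\tau_v$. Here $D_{\mathbf V}$ is the diagonal activation pattern of the second layer.

Let $k\ge2$, and fix a second-layer input with direction $\hat z$ and a unit vector $e\perp\hat z$. Write the rows of $V^{(0)}$ as $\sigma_v\gamma_j/\sqrt m$, and put $s=(\tau_v/\sigma_v)^{2/3}\le1$. Consider the neurons $j$ with
$$-s<\langle\gamma_j,\hat z\rangle<0,\qquad\langle\gamma_j,e\rangle>1,\qquad\sqrt m\,C_{1j}>1.$$
For large $m$, with high probability their number lies between $\Omega(sm)$ and $sm$. Let $\mathbf V$ have the row $s\sigma_v\hat z/\sqrt m$ at these neurons and zero rows elsewhere.

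Then $\|\mathbf V\|_F^2\le s^3\sigma_v^2=\tau_v^2$, and exactly these neurons switch on. The first coordinate of $CD_{\mathbf V}V^{(0)}e$ rises by $\Omega(s\sigma_v)=\Omega(\tau_v^{2/3}\sigma_v^{1/3})$. This exceeds the asserted bound by a factor of order $(\sigma_v/\tau_v)^{2/3}$.

The example reflects the non-Lipschitz feature map of the ReLU tangent kernel (Bietti and Mairal, 2019). It is the reason we control each row of $\mathbf V$ separately.

## 5 Conclusion and Future Work

Once the second layer is evaluated at the true base function, the analysis of this GCN becomes a perturbation of linear least squares. This shortens the proof and improves the dependence on $\epsilon$. We leave open whether plain SGD attains the exponent 4 when $\alpha\mathcal C_s(\mathcal G)$ is polynomially small in $m$ and $\mathrm{OPT}\ll\tau_v^3$. Section 4.2 refutes a step toward that claim, but not the claim itself.

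## References

- Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? *NeurIPS*, 2019.
- Z. Allen-Zhu, Y. Li and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. *NeurIPS*, 2019.
- S. Arora, S. Du, W. Hu, Z. Li and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
- A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.
- J. Chen, C. Donnat, O. Klopp and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
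- B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality criteria for LMS and backpropagation. *NIPS*, 1993.
- D. Hsu, S. Kakade and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.
- Z. Ji, M. Telgarsky and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. *ICLR*, 2020.
- T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- H. Li, M. Wang, S. Liu, P.-Y. Chen and J. Xiong. Generalization guarantee of training graph convolutional networks with graph topology sampling. *ICML*, 2022.
- [SLW] J. Sun, H. Li and M. Wang. Theoretical learning performance of graph neural networks: The impact of jumping connections and layer-wise sparsification. *TMLR*, 2025. arXiv:2507.05533.
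- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
- K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi and S. Jegelka. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

## Appendix A: Preliminaries

Throughout, $o(1)$ tends to zero as $m\to\infty$, uniformly over the parameters allowed in Theorem 3.2.

Let $c_j$ be the columns of $C$. Write the rows of $W^{(0)}$ and $V^{(0)}$ as $\sigma_w\omega_j$ and $\sigma_v\gamma_j/\sqrt m$, where $\omega_j$ and $\gamma_j$ are standard Gaussian vectors. Gaussian tail bounds give, with high probability,
$$\|C\|\le2,\qquad\|c_j\|\le\ell/\sqrt m,\qquad\|\gamma_j\|\le\ell\qquad\text{for all }j.\tag{4}$$

**Lemma A.1.** *Let $(Y_j,\gamma_j)_{j\le m}$ be i.i.d. in $\mathbb R\times\mathbb R^{k+1}$, with $\mathbb Ee^{|Y_j|/M}\le2$. With high probability, $\frac1m\sum_jY_j\mathbf 1\{\gamma_j\in B\}$ is within $\widetilde O(M/\sqrt m)$ of its mean for all halfspaces $B$.*

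*Proof.* Truncate $Y_j$ at $2M\ell$. This changes the sample with probability at most $2/m$ and changes the means by $\widetilde O(M/m^2)$. Halfspaces cut out only $m^{O(k)}$ subsets of $2m$ points. The symmetrization of Vapnik and Chervonenkis (1971), Hoeffding's inequality and a union bound give the claim. ∎

**Lemma A.2.** *Let $0<\delta\le1$ and $x>0$.*

*(i) Let $Y_t\in[0,M]$ be a finite adapted sequence with conditional means $\mu_t$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_t(Y_t-\mu_t)\Big|\le\delta\sum_t\mu_t+\frac{Mx}\delta.$$

*(ii) Let $Y_1,\dots,Y_n$ be independent positive semidefinite matrices of trace at most $M$. With probability at least $1-2n/(e^x-1-x)$,*
$$\pm\sum_i(Y_i-\mathbb EY_i)\preceq\delta\sum_i\mathbb EY_i+\frac{Mx}\delta I.$$

*Proof.* Scale so that $M=1$. For $y\in[0,1]$ we have $e^{\pm\delta y}\le1+(\pm\delta+\delta^2)y$. Thus $\exp\sum_t(\pm\delta(Y_t-\mu_t)-\delta^2\mu_t)$ has mean at most 1, and Markov's inequality gives (i).

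The same scalar bound gives $\log\mathbb Ee^{\pm\delta Y_i}\preceq(\pm\delta+\delta^2)\mathbb EY_i$. For independent symmetric matrices $X_i$, Lemma 3.4 of Tropp (2012) states that
$$\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}.$$
Hence $Z=\pm\delta\sum_i(Y_i-\mathbb EY_i)-\delta^2\sum_i\mathbb EY_i$ satisfies $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}I$. It follows that $\mathbb E\operatorname{tr}(e^Z-I-Z)\le-\operatorname{tr}\mathbb EZ\le n$. The function $e^s-1-s$ is nonnegative and increases for $s\ge0$, so Markov's inequality gives (ii). ∎

## Appendix B: Concept Class

**Lemma B.1.** *There is a matrix-valued function $q$ with $\mathbb E\|q(\omega)\|_F^2=O(\mathcal C_s(\mathcal F)^2)$ such that*
$$F(x)=\mathbb E\big[q(\omega)\,\bar x\,\mathbf 1\{\langle\omega,\bar x\rangle\ge0\}\big]\qquad\text{for }\|x\|\le R_1.$$

*Proof.* It suffices to treat one term $\varphi(\langle w,x\rangle)$. The vectors $\hat x=\bar x/(\sqrt2R_1)$ and $\hat w=(\sqrt2w,0,0)$ have unit norm. With $t=\langle\hat w,\hat x\rangle$, we have $\langle w,x\rangle=R_1t$.

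Let $\mathsf h_i$ be the orthonormal Hermite polynomials, and let $s_i=\mathbb E[\mathsf h_i(\zeta)\mathbf 1\{\zeta\ge0\}]$ for $\zeta\sim\mathcal N(0,1)$. Then $s_0=1/2$, and Rodrigues' formula gives
$$s_{2l+1}^2=\frac{\binom{2l}l4^{-l}}{2\pi(2l+1)}.$$
So $1/|s_i|=O(i^{3/4})$ for odd $i$. Given $\langle\omega,\hat x\rangle=\zeta$, the conditional mean of $\mathsf h_i(\langle\omega,\hat w\rangle)$ is $t^i\mathsf h_i(\zeta)$. Hence
$$\mathbb E\big[\mathsf h_i(\langle\omega,\hat w\rangle)\mathbf 1\{\langle\omega,\hat x\rangle\ge0\}\big]=s_it^i.$$

Let $e=(0,\dots,0,\sqrt2)$, so that $\langle e,\hat x\rangle=1$. Define
$$q_i(\omega)=\begin{cases}e\,\mathsf h_i(\langle\omega,\hat w\rangle)/s_i&\text{if $i=0$ or $i$ is odd},\\ \hat w\,\mathsf h_{i-1}(\langle\omega,\hat w\rangle)/s_{i-1}&\text{otherwise}.\end{cases}$$
Then $\mathbb E[\langle q_i,\hat x\rangle\mathbf 1\{\langle\omega,\hat x\rangle\ge0\}]=t^i$ and $\|q_i\|_{L^2}=O((i+1)^{3/4})$. The series $\sum_i\varphi_iR_1^iq_i/(\sqrt2R_1)$ converges in $L^2$ and represents the term with the required norm. ∎

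**Lemma B.2.** *There is $h:\mathbb R^{k+1}\to\mathbb R^k$ with $\sup\|h\|=O(\mathcal C_s(\mathcal G))$ such that*
$$G(z)=\mathbb E\big[h(\gamma)\mathbf 1\{\langle\gamma,\bar z\rangle\ge0\}\big]\qquad\text{for }\|z\|\le R_2.$$

*Proof.* On the ball of radius $1.2R_2$, the activations of $G$ have arguments of size at most $0.85R_2$. So all derivatives of $G$ of order at most $k+2$ are $O(\mathcal C_s(\mathcal G))$ there. Multiply $G$ by a fixed smooth cutoff that is supported in this ball and equals 1 for $\|z\|\le R_2$. The Fourier transform of the product is $O(\mathcal C_s(\mathcal G))(1+r)^{-k-2}$ at frequencies of norm $r$.

Fourier inversion in polar coordinates now gives $G(z)=\mathbb E_eG_e(\langle e,z\rangle)$ for $\|z\|\le R_2$. Here $e$ is uniform on the sphere, and $G_e$ is the real part of the radial integral. By the decay above, $G_e$ and $G_e'$ are $O(\mathcal C_s(\mathcal G))$.

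Let $\chi_e$ equal $G_e(-R_2)$ on $[-R_2-1,-R_2)$, equal $G_e'$ on $[-R_2,R_2]$, and vanish elsewhere. Then $G_e(s)=\int\chi_e(t)\mathbf 1\{s\ge t\}\,dt$ for $|s|\le R_2$.

For $\gamma=(v,b)$, the direction $e=v/\|v\|$ is uniform and independent of $t=-b/\|v\|$. The variable $t$ has a positive continuous density $\pi$. Since $\langle\gamma,\bar z\rangle\ge0$ means $\langle e,z\rangle\ge t$, we can take $h(\gamma)=\chi_e(t)/\pi(t)$. ∎

## Appendix C: Theorem 3.2 Proof Details

Set $\Lambda=\sqrt{\tau_v}$ in case (a) and $\Lambda=\ell\tau_v$ in case (b). Put $\beta=\Lambda/\sigma_v$ and $\lambda=K_1\ell^2\Lambda$, where $K_1$ is a large constant. The hypotheses give $\tau_v\le\ell^{-5}$ and, in both cases,
$$\ell\tau_v\le\Lambda,\qquad\lambda=o(1),\qquad\lambda(\tau_v+\beta)=o(\sqrt\epsilon).\tag{5}$$

### C.1 Coupling and existence

Let $D_{\mathbf W}(x)$ and $D_{\mathbf V}(z)$ be the diagonal activation patterns of the two layers. Let $D_0(x)$ and $D_0(z)$ be the patterns at initialization. Define the linear maps
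$$\phi_xU=CD_0(x)U\bar x,\qquad\psi_zU=CD_0(z)U\bar z.$$

**Lemma C.1 (first layer).** *There are a matrix $\mathbf W^*$ and a function $\operatorname{err}\ge0$, determined by the initialization, such that for each fixed $x$,*
$$\mathbb E\operatorname{err}(x)^2\le\widetilde O(\tau_w^4m^{-0.005})\|\bar x\|^2.$$
*With high probability, $\|\mathbf W^*\|_F\le\tau_w/2$, and the following hold whenever $U=\mathbf W^*-\mathbf W$ has $\|U\|_F\le3\tau_w$.*

1. *For every $x$, $\|f(x)\|\le8\tau_w\|\bar x\|+\operatorname{err}(x)$.*
2. *For $\|x\|\le R_1$, both $F(x)-f(x)$ and $CD_{\mathbf W}(x)U\bar x$ are within $\operatorname{err}(x)$ of $\phi_xU$.*

*Proof.* Take $q$ from Lemma B.1, and let $B^2=\mathbb E\|q\|_F^2$. Set $q$ to zero where $\|q\|_F>m^{1/4}B$. This changes the represented function by $O(Bm^{-1/4})$.

Let $\mathbf W^*$ have rows $q(\omega_j)^\top c_j$. Then $\phi_x\mathbf W^*$ is a sum of $m$ independent terms. Its mean is the represented function, because $\mathbb Ec_jc_j^\top=I/m$, and its variance is $O(B^2/m)$. Also, $\|\mathbf W^*\|_F^2$ has mean at most $B^2$ and variance $O(B^4m^{-1/2})$. By Chebyshev's inequality, $\|\mathbf W^*\|_F\le2B\le\tau_w/2$ with high probability.

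Now $\|\mathbf W\|_F\le4\tau_w$, so at most $16\tau_w^2m^{0.99}$ rows of $\mathbf W$ have norm above $m^{-0.495}$. Any other neuron changes its activation at $x$ only if $|\langle\omega_j,\bar x\rangle|\le m^{-0.005}\|\bar x\|$. The fraction of changed neurons is therefore at most
$$\nu(x)=16\tau_w^2m^{-0.01}+\tfrac1m\#\big\{j:|\langle\omega_j,\bar x\rangle|\le m^{-0.005}\|\bar x\|\big\},$$
and $\mathbb E\nu(x)=O(\tau_w^2m^{-0.005})$. By (4), the corresponding columns of $C$ form a matrix of norm at most $\ell\sqrt{\nu(x)}$.

The two vectors
$$\sigma\big((W^{(0)}+\mathbf W)\bar x\big)-\sigma(W^{(0)}\bar x)-D_0(x)\mathbf W\bar x\qquad\text{and}\qquad\big(D_{\mathbf W}(x)-D_0(x)\big)U\bar x$$
are supported on the changed neurons and have norm at most $4\tau_w\|\bar x\|$. So item 2 holds with
$$\operatorname{err}(x)=\|C\sigma(W^{(0)}\bar x)\|+4\tau_w\ell\sqrt{\nu(x)}\,\|\bar x\|+\|\phi_x\mathbf W^*-F(x)\|,$$
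where the last term is omitted for $\|x\|>R_1$. The first term has second moment $k\sigma_w^2\|\bar x\|^2/2$, which completes the moment bound. Item 1 holds because $\sigma$ is 1-Lipschitz and $\|C\|\le2$. ∎

**Lemma C.2 (second layer).** *With high probability there is $\mathbf V^*$, determined by the initialization, with $\|\mathbf V^*\|_F\le\tau_v/2$ and rows of norm at most $\Lambda/\sqrt m$, such that the following hold. Let $\mathbf V$ have rows of norm at most $\Lambda/\sqrt m$, let $U=\mathbf V^*-\mathbf V$, and let $z\in\mathbb R^k$.*

1. *$\|CD_{\mathbf V}(z)(V^{(0)}+\mathbf V)\|\le\lambda$. In particular, $\|g(z)\|\le\lambda\|\bar z\|$.*
2. *For $\|Z\|\le R_2$, both $\alpha G(Z)-g(z)$ and $CD_{\mathbf V}(z)U\bar z$ are within $\lambda(\|z-Z\|+\beta)$ of $\psi_ZU$.*

*Proof.* Take $h$ from Lemma B.2, and let $\mathbf V^*$ have rows $(0,\dots,0,\alpha\langle c_j,h(\gamma_j)\rangle)$. The norm bounds follow from (4) and (5). Moreover, $\mathbb E\psi_Z\mathbf V^*=\alpha G(Z)$ and $\mathbb E\,CD_0(z)V^{(0)}=0$.

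Since $\sigma_v\le m^{1/5}$, we have $\widetilde O(\sigma_v/\sqrt m)\le\Lambda\beta$ for $m\ge M_0$. Apply Lemma A.1 entrywise, viewing a slab as a difference of halfspaces. For all $z$, all $s\ge0$ and all $\|Z\|\le R_2$, we get
$$\|\psi_Z\mathbf V^*-\alpha G(Z)\|\le\Lambda\beta,\qquad\|CD_0(z)V^{(0)}\|\le\Lambda\beta,\tag{6}$$
$$\#\big\{j:|\langle\gamma_j,\bar z\rangle|\le s\|\bar z\|\big\}\le(s+\beta)m.\tag{7}$$

If $D_{\mathbf V}(z)$ and $D_0(z)$ differ at neuron $j$, then its initial pre-activation has size at most $\Lambda\|\bar z\|/\sqrt m$. Equivalently, $|\langle\gamma_j,\bar z\rangle|\le\beta\|\bar z\|$. By (7), there are at most $2\beta m$ such neurons. Adding their contributions to the second bound in (6) gives
$$\|CD_{\mathbf V}(z)V^{(0)}\|=O(\ell^2\Lambda),\qquad\|CD_{\mathbf V}(z)V^{(0)}\bar z\|=O(\ell\Lambda\beta)\|\bar z\|.\tag{8}$$
Since $\|CD_{\mathbf V}(z)\mathbf V\|\le2\Lambda$, item 1 follows.

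Next, $D_0(z)$ and $D_0(Z)$ differ at $j$ only if $|\langle\gamma_j,\bar Z\rangle|\le\ell\|z-Z\|$. By (7), $D_{\mathbf V}(z)$ and $D_0(Z)$ therefore differ at no more than $(\ell\|z-Z\|+3\beta)m$ neurons. For every $M$ with rows of norm at most $2\Lambda/\sqrt m$, this gives
$$\|CD_{\mathbf V}(z)M\bar z-\psi_ZM\|\le4\Lambda\|z-Z\|+2\ell\Lambda\big(\ell\|z-Z\|+3\beta\big)\|\bar Z\|.\tag{9}$$
Taking $M=U$ proves the second half of item 2.

For the first half, write $g(z)=CD_{\mathbf V}(z)V^{(0)}\bar z+CD_{\mathbf V}(z)\mathbf V\bar z$. Bound the first term by (8), using $\|\bar z\|\le O(1)+\|z-Z\|$. Apply (9) with $M=\mathbf V$ to the second term, and finish with the first bound in (6). ∎

### C.2 Optimization

Give the parameter space the Hilbert norm $\|\theta\|^2=\|\mathbf W\|_F^2/\tau_w^2+\|\mathbf V\|_F^2/\tau_v^2$. Operator norms and adjoints $\dagger$ refer to this norm. Put $\theta^*=(\mathbf W^*,\mathbf V^*)$, so that $\|\theta^*\|\le1$. Both $0$ and $\theta^*$ lie in
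$$\mathcal R=\big\{\theta:\ \|\theta^*-\theta\|\le3,\ \text{all rows of }\mathbf V\text{ have norm at most }\Lambda/\sqrt m\big\}.$$

For $u=(u_w,u_v)$, define
$$P_nu=\phi_{x_n}u_w+\psi_{Z_n}u_v,\qquad Q_nu=\sum_iA^*_{in}\phi_{x_i}u_w.$$
These maps depend only on the initialization and the sample at $n$. Their norms are $O(\tau_w)$.

Let $\Phi$ be the matrix with columns $\phi_{x_n}u_w$. Then the vectors $Q_nu$ are the columns of $\Phi A^*$. Since $0\le A^*\le A$ entrywise, $\|A^*\|\le2$. Also, $\|\phi_{x_n}u_w-P_nu\|=O(\tau_v)$ for $\|u\|\le3$. For such $u$, therefore,
$$\mathbb E_{\mathcal D}\|Q_nu\|^2\le4\,\mathbb E_{\mathcal D}\big(\|P_nu\|+O(\tau_v)\big)^2.\tag{10}$$

We collect all remaining errors in one quantity that does not depend on $\theta$. For a large constant $K_2$, let
$$E_t(n)=\operatorname{err}(Xa_n^{1t})+\sum_iA^{2t}_{in}\operatorname{err}(Xa_i^{1t}),\qquad\xi_t(n)=K_2\big(\lambda\beta+E_t(n)+\tau_wb_tI_t(n)\big).$$

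**Lemma C.3.** *Assume (4) and the conclusions of Lemmas C.1 and C.2. Let $\theta\in\mathcal R$ and $u=\theta^*-\theta$, and evaluate the network with $A^{1t},A^{2t}$. Then both $\mathcal H_n-\operatorname{out}_n$ and $J_nu$ are within $2\lambda\|Q_nu\|+\xi_t(n)$ of $P_nu$. Moreover,*
$$\|\bar z_n\|\le O(1)+\|Q_nu\|+\xi_t(n),\qquad\|J_n\|=O(\tau_w+\xi_t(n)).$$

*Proof.* For any direction $u$, the chain rule gives
$$J_nu=\dot f_n+CD_{\mathbf V}(z_n)u_v\bar z_n+CD_{\mathbf V}(z_n)(V^{(0)}+\mathbf V)(\dot z_n,0).\tag{11}$$
Here $\dot f_i=CD_{\mathbf W}(x)u_w\bar x$ at $x=Xa_i^{1t}$, and $\dot z_n=\sum_iA^{2t}_{in}\dot f_i$. By item 1 of the two preceding lemmas, $\|\bar z_n\|$, $\|\operatorname{out}_n\|$ and $\|J_n\|$ are all $O(\tau_wb_t+E_t(n))$. Since $\|\mathcal H_n\|=O(1)$ and $\|P_n\|=O(\tau_w)$, this proves the lemma when $I_t(n)=1$.

Suppose $I_t(n)=0$. The computation at $n$ is then the same as with $A^*$ in both layers. So $b_t$ may be replaced by $O(1)$ in the bound on $\|J_n\|$.

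By Lemma C.1, both $F(x_n)-f(x_n)$ and $\dot f_n$ are within $E_t(n)$ of $\phi_{x_n}u_w$. Likewise, both $Z_n-z_n$ and $\dot z_n$ are within $E_t(n)$ of $Q_nu$. This bounds $\|\bar z_n\|$, and it bounds the last term of (11) by $\lambda(\|Q_nu\|+E_t(n))$.

By Lemma C.2, both $\alpha G(Z_n)-g(z_n)$ and the middle term of (11) are within $\lambda(\|Q_nu\|+E_t(n)+\beta)$ of $\psi_{Z_n}u_v$. Adding these estimates proves the lemma. ∎

### C.3 Proof of Theorem 3.2

Let $u_t=\theta^*-\theta_t$. Let $S$ be the first $t<T$ with $\theta_t\notin\mathcal R$, or $S=T$ if there is none. For a quantity $a_t(n)$, define the seminorms
$$|a|_{\rm tr}^2=\frac1T\sum_{t<S}\|a_t(n_t)\|^2,\qquad|a|_{\rm pop}^2=\frac1T\sum_{t<S}\mathbb E_{\mathcal D}\|a_t(n)\|^2.$$
The first uses the training data and the second uses fresh data. Sections C.4 and C.5, which do not rely on the argument below, show that with high probability
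$$|\xi|_{\rm tr}+|\xi|_{\rm pop}=o(\sqrt\epsilon),\tag{12}$$
$$|a|_{\rm tr}=|a|_{\rm pop}\pm o\big(|a|_{\rm pop}+\sqrt\epsilon\big)\qquad\text{for }a=Pu,\ Qu,\ y-\mathcal H.\tag{13}$$
The rest of the proof is deterministic.

Put $\rho=|Pu|_{\rm pop}$. By (10), $|Qu|_{\rm pop}\le2\rho+O(\tau_v)$. By (5), (12) and (13), the error in Lemma C.3 is small in both seminorms:
$$|\mathcal H-\operatorname{out}-Pu|+|Ju-Pu|=o(\rho+\sqrt\epsilon).\tag{14}$$
We also have $|y-\mathcal H|^2_{\rm pop}\le2\,\mathrm{OPT}\le\epsilon/5$.

**Descent.** Let $r=y-\operatorname{out}$ and $\eta=20/(\epsilon T)$. Write $r_t$ and $J_t$ for the residual and the Jacobian at step $t$ and node $n_t$. The gradient step is $u_t\mapsto u_t-\eta J_t^\dagger r_t$. For $t<S$, Lemma C.3, (12) and $T\ge T_0$ give
$$\eta\|J_t\|^2=O\Big(\frac{\tau_w^2+T|\xi|^2_{\rm tr}}{\epsilon T}\Big)=o(1).$$
Clipping is a projection onto a convex set containing $\theta^*$, so it cannot increase $\|u_{t+1}\|$. Hence in both cases
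$$\|u_{t+1}\|^2\le\|u_t\|^2-2\eta\langle r_t,J_tu_t\rangle+\eta\|r_t\|^2=\|u_t\|^2-\eta\|J_tu_t\|^2+\eta\|r_t-J_tu_t\|^2.$$
Sum over $t<S$, divide by $\eta T$, and use $\|u_0\|\le1$:
$$\frac\epsilon{20}\|u_S\|^2+|Ju|_{\rm tr}^2\le\frac\epsilon{20}+|r-Ju|^2_{\rm tr}.\tag{15}$$
By (13) and (14),
$$|Ju|_{\rm tr}\ge\rho-o(\rho+\sqrt\epsilon),\qquad|r-Ju|_{\rm tr}\le\sqrt{\epsilon/5}+o(\rho+\sqrt\epsilon).$$
Since $\frac1{20}+\frac15=\frac14$, inequality (15) first gives
$$\rho\le\big(\tfrac12+o(1)\big)\sqrt\epsilon.\tag{16}$$
Substituting (16) back into (15) gives $\|u_S\|^2\le5+o(1)<9$.

**The iterates stay in $\mathcal R$.** In case (b), the row bound holds by construction. In case (a), step $t$ moves row $j$ of $\mathbf V$ by at most $\eta_v\|c_j\|\|r_t\|\|\bar z_{n_t}\|$. By (13), (14), (16) and Lemma C.3, we have $|r|_{\rm tr}=O(\sqrt\epsilon)$ and $|\bar z|_{\rm tr}=O(1)$. By the Cauchy–Schwarz inequality and $\epsilon\ge\kappa\tau_v^3$, every row of $\mathbf V_S$ has norm at most
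$$\frac{\ell\,\eta_vT}{\sqrt m}\,|r|_{\rm tr}\,|\bar z|_{\rm tr}=O\Big(\frac{\ell\tau_v^2}{\sqrt{\epsilon m}}\Big)\le\sqrt{\frac{\tau_v}m}=\frac\Lambda{\sqrt m}.$$
Thus $\theta_S\in\mathcal R$ in both cases, and so $S=T$.

**The test error.** The left side of (3) is now $|r|^2_{\rm pop}$. By (14) and (16),
$$|r|_{\rm pop}\le|y-\mathcal H|_{\rm pop}+\rho+o(\sqrt\epsilon)\le\Big(\frac1{\sqrt5}+\frac12+o(1)\Big)\sqrt\epsilon\le\sqrt\epsilon.\qquad∎$$

### C.4 Graph sampling

*Proof of Lemma 3.1.* For one sampled matrix $A'$, let $\Gamma=\sum_{u,v}|A'_{uv}-A^*_{uv}|$. Block $(i,j)$ of $A$ has $N_iN_j$ entries, each of size $O(1/\sqrt{d_id_j})$. So (2) gives $\mathbb E\Gamma=O(1)$.

The summands of $\Gamma$ are independent and lie in $[0,1]$, so $\mathbb Ee^\Gamma\le e^{2\mathbb E\Gamma}=O(1)$. Since $\|A'\|_1\le\|A^*\|_1+\Gamma$, we get $\mathbb Eb_t^2=O(1)$. A union bound also gives $\max_tb_t^2=O(\log^4(mT))$ with high probability.

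Nonzero entries of $A$ are at least $1/\Delta$, so $A'$ has at most $\Delta\Gamma$ wrong entries. Each of them affects $I_t(n)$ for at most $\Delta+1$ nodes. Thus $\mathbb E\sum_nI_t(n)=O(\Delta^2)$. Also $\|A\|_1\le\sqrt{\Delta+1}\,\|A\|$, so $b_t^2=O(\Delta^2)$ always.

Each summand in the lemma therefore has mean $O(\Delta^4/|\Omega|)$. The summands are independent over $t$. Truncate them at $O(\log^4(mT))$ and apply Lemma A.2(i) with $\delta=1$ and $x=\ell$. ∎

*Proof of (12).* We bound the three terms of $\xi$, averaging over all $t<T$. The first is $o(\sqrt\epsilon)$ by (5).

For the second, the inputs $Xa_i^{1t}$ and the matrices $A^{2t}$ are independent of the initialization. Lemma C.1 and Minkowski's inequality give $\mathbb EE_t(n)^2\le\widetilde O(\tau_w^4m^{-0.005})\,\mathbb Eb_t^2$, for training data and for fresh data. By Markov's inequality, both averages of $E_t^2$ are $\widetilde O(\tau_w^4m^{-0.004})$ with high probability. This is $o(\epsilon)$ for $m\ge M_0$.

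For the third, note that $T_0\le\tau_w^2/\tau_v^4\le m$ and that $\log^5(mT)/T$ decreases in $T$. By Lemma 3.1, both averages of $\tau_w^2b_t^2I_t$ are
$$O\big(\tau_w^2\Delta^4/N_0+\tau_w^2\ell^5/T_0\big)=o(\epsilon).\qquad∎$$

### C.5 Sample Complexity

*Proof of (13).* Condition on an initialization satisfying (4). In each of the three cases, $a_t(n)=B_nv_t$, where $B_n$ is a linear map determined by the sample at $n$. For $Pu$ and $Qu$, take $v_t=u_t$. For $y-\mathcal H$, take $v_t=1\in\mathbb R$. In all cases $\operatorname{tr}B_n^\dagger B_n=O(\tau_w^2)$, and $\|v_t\|\le3$ for $t<S$. Put
$$\widehat\Sigma=\frac1{|\Omega|}\sum_{n\in\Omega}B_n^\dagger B_n,\qquad\Sigma=\mathbb E_{\mathcal D}B_n^\dagger B_n.$$
By (D2), $\mathbb E\widehat\Sigma=\Sigma$.

Greedy coloring splits $\Omega$ into $O(\Delta^4)$ classes, each consisting of nodes at pairwise distance greater than 4. By (D3), the samples within a class are independent. Apply Lemma A.2(ii) to each class, with $\delta=1/\ell$ and $x=\log(mN)$, and add the results. With probability $1-O(1/m)$,
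$$\pm(\widehat\Sigma-\Sigma)\preceq\frac\Sigma\ell+O\Big(\frac{\Delta^4\tau_w^2\,\ell\log(mN)}{|\Omega|}\Big)I\preceq\frac\Sigma\ell+o(\epsilon)I.\tag{17}$$

Now condition also on the training data and the sampled matrices. The event $\{t<S\}$ and the vector $v_t$ are determined before $n_t$ is drawn. So $Y_t=\mathbf 1\{t<S\}\|B_{n_t}v_t\|^2$ is $O(\tau_w^2)$ and has conditional mean $\mathbf 1\{t<S\}\langle v_t,\widehat\Sigma v_t\rangle$. Lemma A.2(i), with $\delta=1/\ell$ and $x=\ell$, gives with high probability
$$|a|^2_{\rm tr}=\Big(1\pm\frac1\ell\Big)\frac1T\sum_{t<S}\langle v_t,\widehat\Sigma v_t\rangle\pm O\Big(\frac{\tau_w^2\ell^2}T\Big).$$
By (17) and $T\ge T_0$, the right side is $(1\pm o(1))|a|^2_{\rm pop}\pm o(\epsilon)$. Taking square roots gives (13). ∎
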